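# Fixed Kernel Smoothing with Reweighted Observations for Regression Curves with Compact Support

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Beta–Bernstein smoothing avoids boundary bias by changing the kernel with the point of estimation. This paper determines how much of that performance survives when the kernel and bandwidth are held fixed and only the observations are reweighted. The design is equispaced, the weights are non-negative and non-random, and the kernel is either normal or a symmetric density which is positive exactly on $(-1,1)$ and satisfies a mild smoothness condition. The answer depends on the identity $uK(u)=(1-u)K(1-u)$. If it fails, as it does for the normal, Epanechnikov and quartic kernels, no weights improve on a worst-case mean integrated squared error of order $n^{-3/4}$. If it holds, as it does for the triangular kernel, suitable weights give the optimal order $n^{-4/5}$, and the best order obtainable by merely deleting observations is $n^{-15/19}$. No kernel in the class, however, has both the uniform bias and the integrated variance of the Beta–Bernstein estimator. For a uniform bias $\lambda^{-1}$, with $\lambda\to\infty$ and $\lambda=o(n)$, the least integrated variance has order $n^{-1}(\lambda\log\lambda)^{1/2}$ when the identity holds and $n^{-1}\lambda$ when it fails.

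*Key words:* beta kernels, boundary bias, lower bounds, mean integrated squared error, Nadaraya–Watson estimator, non-parametric regression, triangular kernel

## 1. Introduction

This paper asks whether a kernel smoother must change its kernel near the ends of the design interval. The question comes from Brown & Chen (1999), who attribute boundary bias to the use of one kernel form everywhere, and suggest that local polynomials escape it because they vary the kernel implicitly. Their Beta–Bernstein estimator has non-negative weights and a smoothing parameter $\lambda$. For $\lambda=o(n^{1/2})$, its bias is $O(\lambda^{-1})$ uniformly on $[0,1]$ and its integrated variance is $O(n^{-1}\lambda^{1/2})$. Its mean integrated squared error (MISE) can therefore be made $O(n^{-4/5})$, whereas boundary bias limits the ordinary Nadaraya–Watson estimator to $n^{-3/4}$.

The standard remedies all make an adjustment that depends on the point of estimation. Gasser & Müller (1979) use boundary kernels and Rice (1984) combines two bandwidths. Cheng *et al.* (1997) establish the boundary optimality of local polynomials. Hall *et al.* (1999) and Cai (2001) reweight the Nadaraya–Watson estimator so that it imitates a local linear fit, recomputing the weights at each point. Limitations of beta kernels themselves, for other losses and smoothness classes, are given by Bertin & Klutchnikoff (2011).

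A more modest device is to give each observation a single weight, and then to apply one kernel with one bandwidth throughout. Hall & Turlach (1999) studied weights of this kind, chosen from the data, as a means of bias reduction. Weights determined by the design occur in the kernel normalizations of Coifman & Lafon (2006) and Marshall & Coifman (2019). We know of no earlier result on the best boundary behaviour that such weights can produce.

For equispaced designs, non-random weights, and a class of kernels containing the usual compactly supported densities and the normal, we show that the position of Brown & Chen needs one qualification. The rate $n^{-4/5}$ does not require a varying kernel. It is attainable with the triangular kernel, and we identify all kernels in the class for which it is attainable. But their bias and variance bounds cannot hold together for any fixed kernel in the class, and the smallest possible loss in variance is a factor of order $(\log\lambda)^{1/2}$.

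The estimator is defined in section 2 and the results are stated in section 3. Section 4 applies them to particular kernels. Section 5 contains the proofs.

## 2. A reweighted fixed kernel estimator

Consider the model

$$y_j=m(j/n)+\epsilon_j,\qquad j=0,1,\ldots,n,\tag{1}$$

with uncorrelated errors of mean zero and variance $\sigma^2>0$. The curve belongs to

$$\mathcal M=\{m\in C^2[0,1]:\ |m'|\le1,\ |m''|\le1\}.$$

We study the estimators

$$\hat m(x)=\sum_{j=0}^n w_j(x)y_j,\qquad w_j(x)=\frac{b_jK\{(j/n-x)/h\}}{\sum_i b_iK\{(i/n-x)/h\}}.\tag{2}$$

The bandwidth $h>0$ and the weights $b_j\ge0$ are non-random. They may depend on $n$ in any way, but not on $x$, and they must make the denominator positive on $[0,1]$. Equal weights give the Nadaraya–Watson estimator, and weights in $\{0,1\}$ give that estimator on a subsample. Since $\mathcal M$ contains all constants, nothing is gained by allowing another denominator.

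The following condition is assumed throughout.

**Condition K.** The kernel $K$ is an even probability density not depending on $n$. Either it is the standard normal density, or it is positive on $(-1,1)$, zero elsewhere, and agrees on $[0,1)$ with a function in $C^1[0,1]$.

We call $K$ *balanced* if it is of the second type and

$$uK(u)=(1-u)K(1-u),\qquad 0<u<1.\tag{3}$$

Equivalently, $\sum_{k\in\mathbb Z}(k-u)K(k-u)=0$ for all $u$. Sum rules of this kind are classical in approximation by translates (Schoenberg, 1946; Strang & Fix, 1973). Here the lattice spacing must equal the radius of the support.

Write

$$B(x)=\sum_jw_j(x)(j/n-x),\qquad \mathrm{IV}=\sigma^2\int_0^1\sum_jw_j^2(x)\,dx.$$

Then $B$ is the bias for the line $m(x)=x$, IV is the integrated variance, and $\mathrm{MISE}=\int_0^1\mathrm{bias}^2+\mathrm{IV}$. For compactly supported $K$ and $m\in\mathcal M$, Taylor's theorem gives

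$$|\mathrm{bias}\{\hat m(x)\}-m'(x)B(x)|\le h^2/2.\tag{4}$$

The weights we construct form a comb, with teeth a distance $h$ apart. Under (3), a comb with identical teeth reproduces straight lines, apart from end effects and discretization. Narrow teeth make the end effects small but use few observations. The teeth are therefore made narrow at the boundary and widened gradually. The lower bounds for balanced kernels show that they cannot be widened faster.

## 3. Main results

Let $\mathcal R_n$ be the infimum of $\sup_{m\in\mathcal M}\mathrm{MISE}(\hat m)$ over all bandwidths and weights in (2). The symbol $\asymp$ means that the ratio of the two sides lies between positive constants, depending only on $K$ and $\sigma$, for all large $n$.

**Theorem 1**
*If $K$ is balanced then $\mathcal R_n\asymp n^{-4/5}$. Otherwise $\mathcal R_n\asymp n^{-3/4}$, and this lower bound already holds for the single curve $m(x)=x$.*

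Part of the improvement can be obtained just by discarding data. Let $\mathcal R_n^0$ be the same infimum taken over weights $b_j\in\{0,1\}$.

**Theorem 2**
*If $K$ is balanced then $\mathcal R_n^0\asymp n^{-15/19}$, and this order is attained by deleting a vanishing proportion of the observations. Otherwise $\mathcal R_n^0\asymp n^{-3/4}$. Both lower bounds hold for the single curve $m(x)=x$.*

Theorems 1 and 2 concern integrated bias. The next theorem gives the cost of controlling the bias at every point. Put $R(K)=\int K^2$.

**Theorem 3**
*Let $K$ be balanced. Suppose that $h\to0$, $\lambda h\to\infty$ and $\lambda=o(n)$ as $n\to\infty$, and put $D=\min(\lambda h,1/h)$.*

*(i) All weights with $\sup_x|B(x)|\le\lambda^{-1}$ satisfy*

$$\mathrm{IV}\ge\{1-o(1)\}\frac{\sigma^2}{n}\left(\frac1{2h}+\frac8{27}\lambda h\log D\right).$$

*(ii) If $1/h$ is an integer, then for large $n$ there are weights with $\sup_x|B(x)|\le\lambda^{-1}$ and*

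$$\mathrm{IV}\le\{1+o(1)\}\frac{\sigma^2}{n}\left(\frac{R(K)}{h}+\frac8{27}\lambda h\log D\right).$$

For example, let $1/h$ be an integer with $h\to0$ and $nh^2\to\infty$, and require $|B|\le\theta h^2$ for a fixed $\theta>0$. The least possible integrated variance is then asymptotic to

$$\frac{8\sigma^2}{27\theta}\,\frac{\log(1/h)}{nh},$$

with the same constant for every balanced kernel.

It remains to optimize the bandwidth. Let $V_n(\lambda)$ be the infimum of IV over all estimators (2) whose absolute bias is at most $\lambda^{-1}$ for every $x\in[0,1]$ and $m\in\mathcal M$.

**Theorem 4**
*Let $\lambda\to\infty$ with $\lambda=o(n)$. If $K$ is not balanced then $V_n(\lambda)\asymp\lambda/n$. If $K$ is balanced then*

$$\left(\frac8{27}\right)^{1/2}-o(1)\le\frac{nV_n(\lambda)}{\sigma^2(\lambda\log\lambda)^{1/2}}\le\left\{\frac{16R(K)}{27}\right\}^{1/2}+o(1).\tag{5}$$

In particular, no estimator (2) satisfying condition K has both uniform bias $O(\lambda^{-1})$ over $\mathcal M$ and integrated variance $O(n^{-1}\lambda^{1/2})$. These are the orders in theorems 1 and 2 of Brown & Chen (1999).

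## 4. Particular kernels

Suppose that (3) holds, and let $s(u)=\sum_{k\in\mathbb Z}K(k-u)$. On $[0,1]$ this equals $K(u)+K(1-u)$. Thus $s$ is positive, Lipschitz, even and of period one, $s(0)=K(0)$, and

$$K(u)=(1-|u|)_+\,s(u).\tag{6}$$

Conversely, (6) defines a balanced kernel for each positive $s\in C^1[0,1]$ with $s(u)=s(1-u)$ and $\int_0^1s=1$, extended periodically. The choice $s=1$ gives the triangular kernel. Another example is the Lanczos window, proportional to $\sin(\pi u)/u$ on $(-1,1)$. By (6), a comb with narrow teeth makes (2) nearly a linear interpolant of local averages, like the frequency polygon of Scott (1985).

A balanced kernel has $K(1-)=0$ and $K'(1-)/K(0)=-1$. The uniform kernel fails the first requirement. The ratio in the second is $-2$ for the Epanechnikov kernel, $-\pi/2$ for the cosine kernel, and $0$ for the quartic, triweight and tricube kernels. Table 1 collects the consequences.

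Table 1. *Best attainable orders for the estimator (2)*

| Criterion | Triangular, Lanczos | Normal, uniform, Epanechnikov, cosine, quartic, triweight, tricube |
|---|---|---|
| MISE, weights in $\{0,1\}$ | $n^{-15/19}$ | $n^{-3/4}$ |
| MISE, arbitrary weights | $n^{-4/5}$ | $n^{-3/4}$ |
| IV under uniform bias $\lambda^{-1}$ | $n^{-1}(\lambda\log\lambda)^{1/2}$ | $n^{-1}\lambda$ |

For the triangular kernel the two constants in (5) are $0.544$ and $0.629$; we do not close this gap. The comparisons are asymptotic, and no claim is made about moderate sample sizes.

## 5. Proofs

Below, $c$ and $C$ are positive constants depending only on $K$ and $\sigma$. We measure distance in bandwidths. Put

$$L=1/h,\qquad r=nh,\qquad t_j=j/r,\qquad f(u)=uK(u),\qquad G(u)=\int_{|u|}^\infty f.$$

Let $\mu$ be the measure on $[0,L]$ with mass $b_j$ at $t_j$. Multiplying $\mu$ by a constant does not change the estimator. For $0\le z\le L$ define

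$$A(z)=\int K(t-z)\,\mu(dt),\qquad N(z)=\int f(t-z)\,\mu(dt),\qquad H(z)=\int G(t-z)\,\mu(dt).$$

Let $\beta=N/A$ and $v(z)=\sum_jw_j^2(hz)$. Then $H'=N$ almost everywhere, $B(hz)=h\beta(z)$, and

$$\int_0^1B^2=h^3\int_0^L\beta^2,\qquad \mathrm{IV}=\sigma^2h\int_0^Lv.\tag{7}$$

If $K$ is balanced, then $K$ and $f$ are Lipschitz on $\mathbb R$, and

$$\sum_{k\in\mathbb Z}f(k+u)=0\quad(u\in\mathbb R),\qquad f(u)=u(1-u)s(u)\quad(0\le u\le1).\tag{8}$$

We also use a consequence of the Chebyshev and Cauchy–Schwarz inequalities. For any probability vector $(w_j)$ and any $x_0$,

$$\sum_jw_j(j/n-x_0)^2\le\omega^2\quad\text{implies}\quad\sum_jw_j^2\ge\frac{c}{n\omega+1}.\tag{9}$$

**Lemma 1**
*(a) For all weights, $\mathrm{IV}\ge c/(nh+1)$.*

*(b) There is $h_1$, depending only on $K$, such that $\int_0^1B^2\ge c$ for all weights whenever $h\ge h_1$.*

*(c) For equal weights, $2/n\le h\le1$ and $m\in\mathcal M$, the absolute bias is at most $Ch$, the integrated squared bias is at most $C(h^3+n^{-2})$, and $\mathrm{IV}\le C/(nh)$.*

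*Proof.* (a) For compact support, use (9) with $\omega=h$. For the normal kernel, let $\omega^2(x)$ be the variance of the distribution with mass $w_j(x)$ at $j/n$. Its mean $x+B(x)$ lies in $[0,1]$ and has derivative $\omega^2(x)/h^2$. Hence $\omega^2(x)\le2h^2$ on a set of measure at least $1/2$, and (9) applies there.

(b) As $h\to\infty$, $K\{(j/n-x)/h\}\to K(0)$ uniformly in $j$, $n$ and $x$. So $x+B(x)$ is within $o(1)$ of a constant, uniformly in the weights, and $\int B^2\ge1/12-o(1)$.

(c) With $b_j=1$ we have $A\ge cr$ and $\sum_j(t_j-z)^2K(t_j-z)\le Cr$. This gives the first and third bounds, and gives (4) with $Ch^2$ on the right. Since $f$ has bounded variation,

$$N(z)=r\{G(z)-G(L-z)\}+O(1).$$

As $G$ is square integrable, (7) gives the second bound. ∎

The next lemma says that the local mass of $\mu$ can grow only at the expense of bias.

**Lemma 2**
*Let $K$ have compact support. Suppose that every subinterval of $[0,L]$ of length $1/4$ contains a point where $|\beta|\le1/8$. Then, with $g(z)=\exp(C\int_0^z|\beta|)$,*

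$$|H(z)-H(0)|\le H(0)\{g(z)-1\},\qquad \mu[z-2,z+2]\le CH(0)g(z)\qquad(0\le z\le L).$$

*Proof.* If $|\beta(z)|\le1/8$ then $\int(t-z-\frac18)K(t-z)\,\mu(dt)\le0$. The integrand is bounded, is negative only within $(z-1,z+\frac18)$, and is at least $c$ on $[z+\frac14,z+\frac34]$. Therefore

$$\mu[z+\tfrac14,z+\tfrac34]\le C\mu[z-1,z+\tfrac14].\tag{10}$$

Let $S(y)$ be the largest mass of a closed interval of length $1/4$ contained in $(-\infty,y]$. For $y\ge1/2$ we have $S(y+\frac14)\le CS(y)$. This is trivial if $y\ge L$, and otherwise follows from (10) at a suitable $z\in[y-\frac12,y-\frac14]$.

Put $H^*(z)=\max_{[0,z]}H$. Since $G\ge G(1/2)>0$ on $[-\frac12,\frac12]$, we have $S(z+\frac12)\le CH^*(z)$. Iterating the inequality for $S$ six times gives $\mu[z-2,z+2]\le CH^*(z)$. It follows that $|H'|=|\beta|A\le C|\beta|H^*$. Gronwall's inequality yields $H^*\le H(0)g$, and both assertions follow. ∎

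**Lemma 3**
*Let $K$ be unbalanced. For every $h\le h_1$ and all weights, there is an interval $J\subset[0,L]$ of length at most one with $\int_J\beta^2\ge c$.*

*Proof.* Otherwise there is a sequence of estimators, indexed by $i$, with $\sup_J\int_J\beta_i^2\to0$ and $L_i\to L\in(0,\infty]$.

First let $K$ have compact support. Normalize so that $H_i(0)=1$. By lemma 2, the measures $\mu_i$ are uniformly bounded on bounded sets. A subsequence converges vaguely to a measure $\mu$ on $[0,L]\cap\mathbb R$ with $\int G\,d\mu=1$. Define $N$ from this limit. Then $N_i(z)\to N(z)$ unless $\mu$ has an atom at $z\pm1$. Since $N_i=\beta_iA_i$ with $A_i$ locally uniformly bounded, $N=0$ almost everywhere on $(0,L)$.

In particular,

$$0=N(0+)=\int_{(0,1)}f\,d\mu+f(1-)\mu\{1\}.$$

Hence $\mu(0,1)=0$, $f(1-)\mu\{1\}=0$ and $\mu\{0\}=1/G(0)>0$. If $L<1$ then $N(z)=-f(z)\mu\{0\}<0$ on $(0,L)$, which is impossible. So $L\ge1$, and

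$$f(z)\mu\{0\}=\int_{[1,1+z)}f(t-z)\,\mu(dt)\quad\text{for almost every }z\in(0,1).\tag{11}$$

Consequently $1$ belongs to the support of $\mu$.

If $f(1-)>0$ then $\mu\{1\}=0$, so $L>1$. But $N$ has a jump of size $f(1-)(\mu\{0\}+\mu\{2\})>0$ at $z=1$, a contradiction.

If $f(1-)=0$ then $N$ is continuous, and so vanishes on the whole support of $\mu$. As $f$ is odd, for every $y\ge0$,

$$0=\int_{[0,y]}N\,d\mu=\iint_{z\le y<t}f(t-z)\,\mu(dz)\,\mu(dt).$$

Thus distinct support points are at distance at least one, and $\mu(1,2)=0$. Equation (11) becomes $f(z)\mu\{0\}=f(1-z)\mu\{1\}$, which holds throughout $(0,1)$ by continuity. Taking $z=1/2$ shows that the two masses are equal. So $K$ is balanced, a contradiction.

For the normal kernel put $F_i(z)=\int e^{tz-t^2/2}\mu_i(dt)$. The function $F_i'/F_i=z+\beta_i(z)$ is non-decreasing and tends to $z$ locally in $L^2$, hence locally uniformly on $(0,L)$. For fixed $z_0\in(0,L)$ it follows that

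$$\log F_i'(z)-\log F_i(z_0)\to\log z+(z^2-z_0^2)/2.$$

The left side is convex, because $F_i'$ is a non-negative combination of exponentials. The right side is strictly concave for $z<1$, again a contradiction. ∎

We now define the comb. Let $L=M\ge2$ be an integer, let $r\ge4$, and choose $a_0,\ldots,a_M\in(0,1]$. Let $Z$ have density $(1-|u|)_+$. For $0<k<M$, tooth $k$ is the density of $k+a_kZ$. The end teeth are the densities of $a_0|Z|$ and $M-a_M|Z|$.

Let $p$ be the sum of the teeth, and let $\tilde t$ denote the design point $t_j$ nearest to $t$. Take

$$b_j=\int_{\{\tilde t=t_j\}}p(t)\,dt.\tag{12}$$

Set $a_k'=a_k$ for $0<k<M$, and $a_k'=0$ for all other integers $k$.

**Lemma 4**
*Let $K$ be balanced and use the weights (12). Then $A\ge c$ on $[0,M]$. If $k$ is an integer nearest to $z$,*

$$N(z)=\sum_{|i-k|\le2}E\{f(i+a_i'Z-z)-f(i+a_k'Z-z)\}+O\big(a_0\mathbf 1_{z<2}+a_M\mathbf 1_{z>M-2}+r^{-1}\big).\tag{13}$$

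*Moreover, with $W(t)=\int_0^MK^2(t-z)A^{-2}(z)\,dz$,*

$$\mathrm{IV}\le\frac{\sigma^2}n\int_0^Mp^2(t)W(\tilde t)\,dt\le\frac Cn\sum_{k=0}^Ma_k^{-1}.\tag{14}$$

*Proof.* After rounding to design points, tooth $k$ has mass at least $7/16$ within $7/8$ of $z$. Hence $A\ge c$.

Rounding changes $N(z)$ and $A(z)$ by $O(r^{-1})$. Undoing it and collapsing the end teeth to the points $0$ and $M$ accounts for the remainder in (13). What is left is $\sum_{i\in\mathbb Z}Ef(i+a_i'Z-z)$, since the terms with $i<0$ or $i>M$ vanish. Subtract $\sum_iEf(i+a_k'Z-z)$, which is zero by (8). Terms with $|i-k|>2$ vanish in both sums, and (13) follows.

By (7), $\mathrm{IV}=\sigma^2h\sum_jb_j^2W(t_j)$, and $b_j^2\le r^{-1}\int_{\{\tilde t=t_j\}}p^2$. This is the first inequality in (14). The second holds because $W\le C$ and at most two teeth overlap at almost every point. ∎

*Proof of theorem 1.* Let $K$ be unbalanced and take $m(x)=x$. By lemmas 1 and 3 and (7), the MISE is at least $c$ if $h\ge h_1$, and otherwise at least

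$$c\{h^3+(nh+1)^{-1}\}\ge cn^{-3/4}.$$

Lemma 1(c) with $h=n^{-1/4}$ gives the matching upper bound.

Now let $K$ be balanced. Use (12) with $M=\lfloor n^{1/5}\rfloor$ and

$$a_k=\left[\frac{\max\{1,\min(k,M-k)\}}M\right]^{3/4}.$$

Then

$$a_0^2+a_M^2+\sum_k(a_{k+1}'-a_k')^2\le C/M,\qquad \sum_ka_k^{-1}\le CM.$$

By (13), $\int\beta^2\le C(M^{-1}+Mr^{-2})$. So (4), (7) and (14) give, uniformly over $\mathcal M$,

$$\mathrm{MISE}\le C(h^4+n^{-2}+M/n)\le Cn^{-4/5}.$$

For the lower bound let $\omega^2(x)=\sum_jw_j(x)(j/n-x)^2$. This equals twice the bias for the curve $x^2/2$, less $2xB(x)$. By (9), the MISEs for $x$ and $x^2/2$ add up to at least $c\int\{\omega^4+(n\omega+1)^{-1}\}\ge cn^{-4/5}$. ∎

*Proof of theorem 2.* The unbalanced case is contained in the preceding proof. Let $K$ be balanced, and scale the weights so that $b_j\in\{0,1/r\}$.

For the lower bound let $\rho$ be the MISE for $m(x)=x$. We may assume $\rho\le n^{-15/19}$. For large $n$, lemma 1 gives $c/(n\rho)\le h\le h_1$. Hence $r\to\infty$, and

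$$Q:=\int_0^L\beta^2\le\rho h^{-3}\le Cn^3\rho^4\to0.$$

Thus lemma 2 applies. Write $H_0=H(0)$, and note that $H_0\le C$. For $z\le\min(L,1/Q)$ we have $\int_0^z|\beta|\le1$, so $\mu[z-2,z+2]\le CH_0$. At most $CrH_0$ observations then enter the estimate at $z$, and $v(z)\ge c/(rH_0)$. Therefore

$$\rho\ge\frac{c\min(L,1/Q)}{nH_0}.\tag{15}$$

We claim that

$$H_0\le C(Q^{1/3}+r^{-1}).\tag{16}$$

Put $y=H_0/\{4G(0)\}$. There is nothing to prove if $y\le1/r$. Otherwise $\mu[0,y]\le2y$, so $\int_{t>y}G\,d\mu\ge H_0/2$. By (8), $f(t)\ge ctG(t)$ for $t\ge0$, whence $N(0)\ge cH_0^2$. For $z\le\min(L,1)$ we have $|N(z)-N(0)|\le CzH_0$ and $A(z)\le CH_0$. So $\beta\ge cH_0$ on an interval of length $cH_0$, which proves (16).

Since $\rho\ge c/n$, (16) implies $nH_0\le Cn\rho^{1/3}/h$. Substitution in (15) gives

$$n\rho^{4/3}\ge c\min(1,h^4/\rho)\ge c\min(1,n^{-4}\rho^{-5}).$$

Thus either $\rho\ge cn^{-3/4}$ or $\rho^{19/3}\ge cn^{-5}$. In both cases $\rho\ge cn^{-15/19}$.

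For the upper bound take $M=\lfloor n^{4/19}\rfloor$, $a=M^{-1/4}$ and $L=M+2a$. For $0\le k\le M$ put $\bar k=\min(k,M-k)$ and

$$a_k=\min\{\tfrac12,\ a(1+a^3\bar k)^2\},$$

and put $a_k=a$ for other integers. Let $T_k=[k+a-a_k,\,k+a+a_k)$. Retain the observations whose $t_j$ lie in $T_0\cup\cdots\cup T_M$. Since $a_k=1/2$ once $\bar k\ge M^{7/8}$, the proportion deleted tends to zero.

Given $z$, choose $k\in\{0,\ldots,M\}$ with $|k+a-z|\le1/2$. As $ra\to\infty$, we have $A(z)\ge ca_k$ and $v(z)\le C/(ra_k)$. Also

$$N(z)=\sum_{i=0}^M\int_{T_i}f(t-z)\,dt+O(r^{-1}).$$

Extending the sum to all integers changes it only when $z$ is within $2a$ of an end point, and then by $O(a^2)$. Replacing every $a_i$ by $a_k$ makes the extended sum zero, by (8). This replacement changes it by at most

$$C\max_{|i-k|\le2}|a_i-a_k|\le Ca_k/(a^{-3}+\bar k).$$

Dividing by $A$, squaring and integrating, we obtain $\int\beta^2\le C\{a^3+M(ra)^{-2}\}$. Furthermore $\sum_{k=0}^Ma_k^{-1}\le C(M+a^{-4})\le CM$. By (4) and (7),

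$$\sup_{\mathcal M}\mathrm{MISE}\le C\{h^3a^3+(na)^{-2}+h^4+M/n\}\le Cn^{-15/19}.\qquad∎$$

*Proof of theorem 3.* Put $\delta=1/(\lambda h)$. The bias constraint is $|\beta|\le\delta$. We have $\delta\to0$, $r\delta\to\infty$ and $D=\min(1/\delta,L)\to\infty$. Throughout, $\eta>0$ is small and fixed, and $n$ is large.

(i) We first show that the constraint forces $\mu$ to be a comb. Let $k_*=\lfloor\eta D\rfloor$ and normalize so that $H(0)=G(0)$. By lemma 2, $H(z)=G(0)+O(\eta)$ and $A(z)\le C$ for $z\le k_*+4$.

By (8), the sum $\sum_{i=0}^kf(t-i)$ is zero for $0\le t\le k$, and equals $f(t-k)$ for $t>k$. Hence, for $0\le k\le k_*+3$,

$$\int_{(k,k+1)}f(t-k)\,\mu(dt)=\sum_{i=0}^kN(i)\le\delta\sum_{i=0}^kA(i).\tag{17}$$

The right side is at most $C\eta$. So, again by (8),

$$\int_{(k,k+1)}\mathrm{dist}(t,\mathbb Z)\,\mu(dt)\le C\eta.\tag{18}$$

Move all the mass of $\mu$ to the nearest integers, and let $q_k$ be the mass arriving at $k$. By (18), $H(k)=G(0)q_k+O(\eta)$, so $q_k=1+O(\eta)$ for $k\le k_*+3$. The same comparison gives

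$$A(z)=s(z)+O(\eta),\qquad 0\le z\le k_*+2.\tag{19}$$

Let $I_k=[k-\sqrt\eta,k+\sqrt\eta]$. By (18), $\mu(I_k)\ge1-C\sqrt\eta$. Let $e_k^-$ and $e_k^+$ be the $\mu$-integrals of $|t-k|$ over the left and right halves of $I_k$. Whenever $0\le\min(u,1-u)\le\sqrt\eta$, (8) gives

$$f(u)\ge(1-C\sqrt\eta)K(0)\min(u,1-u).$$

Inserting this and (19) in (17) yields

$$e_k^++e_{k+1}^-\le(1+C\sqrt\eta)\,\delta(k+1),\qquad k\le k_*.\tag{20}$$

We next convert (20) into a variance bound. Fix $2\le k\le k_*$, and put $a=3\delta k$ and $\phi(t)=(a-|t-k|)_+/a^2$. We have

$$rb_j^2\ge2b_j\phi(t_j)-\frac{\phi^2(t_j)}r,\qquad \phi(t)\ge\frac1a-\frac{|t-k|}{a^2},\qquad \frac1r\sum_j\phi^2(t_j)\le\frac2{3a}+\frac1{ra^2}.$$

Therefore

$$r\sum_{t_j\in I_k}b_j^2\ge\frac{2\mu(I_k)}{3\delta k}-\frac{2(e_k^++e_k^-)}{9\delta^2k^2}-\frac2{9\delta k}-\frac1{9r\delta^2k^2}.$$

Sum over $k$, using (20) and

$$\sum_{k=2}^{k_*}\frac{e_k^++e_k^-}{k^2}\le\sum_{k=1}^{k_*}\frac{e_k^++e_{k+1}^-}{k^2}.$$

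Since $\frac23-\frac29-\frac29=\frac29$ and $r\delta\ge1$, the result is

$$r\sum_{k=2}^{k_*}\sum_{t_j\in I_k}b_j^2\ge\delta^{-1}\{(\tfrac29-C\sqrt\eta)\log k_*-C\}.$$

For $t$ in any of these intervals, (6) and (19) show that

$$\int_0^{k_*+2}\frac{K^2(t-z)}{A^2(z)}\,dz\ge\int(1-|u|)_+^2\,du-C\sqrt\eta=\frac23-C\sqrt\eta.$$

Thus $[0,k_*+2]$ contributes at least $\{\frac4{27}-C\sqrt\eta-o(1)\}\sigma^2(n\delta)^{-1}\log D$ to IV. By symmetry, so does the corresponding interval at the other end. The remaining interval has length at least $(1-4\eta)L$, and $v\ge1/(2r+1)$ there. Adding the three contributions and letting $\eta\to0$ proves (i).

(ii) Fix a small $\tau>0$, and then take $\eta$ small in terms of $\tau$. Let $\alpha$ be continuous and piecewise linear with $\alpha(0)=0$. Its slope is $3(1-\tau)$ until it reaches $\eta$, then $\kappa$ until it reaches $1$, and zero afterwards. Here $\kappa\in(0,1)$ is a small constant depending only on $K$. Use (12) with $M=1/h$ and

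$$a_k=\alpha\{\delta\min(k,M-k)\}\quad(0<k<M),\qquad a_0=a_M=\eta\delta.$$

The remainder in (13) is $O(\eta\delta)$.

To check the bias, let $k$ be an integer nearest to $z$, and put $y=z-k$. If $a_k'>3\eta/2$, then $|a_i'-a_k'|\le2\kappa\delta$ for $|i-k|\le2$. So $|\beta(z)|\le C(\kappa+\eta)\delta\le\delta$.

Otherwise these $a_i'$ are all at most $2\eta$, and only $i=k\pm1$ contribute to the sum in (13). Since $f'(1-)=-K(0)$, we may write $f'(u)=\chi(u)-K(0)\mathbf 1_{u<1}$ for $u>0$, $u\ne1$, with $\chi$ uniformly continuous. For $0<a\le2\eta$,

$$\frac d{da}Ef(1+aZ-y)=E\{Z\chi(1+aZ-y)\}-K(0)E(Z\mathbf 1_{aZ<y}).$$

As $EZ=0$, the first term tends to zero with $\eta$, uniformly in $y$. The second vanishes if $|y|>2\eta$, and is always at most $K(0)EZ_+=K(0)/6$ in absolute value. The term $i=k-1$ is treated symmetrically. Since $|a_{k\pm1}'-a_k'|\le3(1-\tau)\delta$,

$$|N(z)|\le\delta\{(1-\tau)K(0)\mathbf 1_{|y|\le2\eta}+\varepsilon(\eta)\},$$

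where $\varepsilon(\eta)\to0$ as $\eta\to0$. Here $A(z)=s(z)+O(\eta)$, which is $K(0)+O(\eta)$ when $|y|\le2\eta$. Hence $|\beta(z)|\le\delta$ in this case too.

For the variance, split the integral in (14) into the cells $|t-k|\le1/2$. They are of three kinds.

First, suppose that $0<k<M$ and $a_k\le\eta$. The cell contains only tooth $k$, so $\int p^2=2/(3a_k)$ over it, and (6) gives $W(\tilde t)\le2/3+C\eta$ on that tooth. Such cells have $\min(k,M-k)\le D$. Together they contribute at most

$$2\left(\frac23+C\eta\right)\sum_{1\le k\le D}\frac2{9(1-\tau)\delta k}\le\frac{8/27+C\eta}{1-\tau}\cdot\frac{1+\log D}\delta.$$

Second, suppose that $a_i'=1$ for all $|i-k|\le4$. Then $p=1$ within distance $4$ of $k$, and $A=1+O(r^{-1})$ within distance $2$. Each such cell contributes $R(K)+o(1)$, and there are at most $M$ of them.

Third, the two end cells contribute $O\{1/(\eta\delta)\}$. There are $O(1/\delta)$ other cells, and $p\le C/\eta$ on them. For fixed $\eta$ these contributions total $o(\delta^{-1}\log D)$.

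Letting $\tau$ and $\eta$ tend to zero sufficiently slowly with $n$ proves (ii). ∎

*Proof of theorem 4.* The constraint implies $|B|\le\lambda^{-1}$, so $h\le h_1$ for large $n$ by lemma 1(b).

If $K$ is unbalanced, lemma 3 gives $\sup|B|\ge ch$. Hence $h\le C/\lambda$, and $\mathrm{IV}\ge c\lambda/n$ by lemma 1(a). Equal weights with $h=c/\lambda$ attain this order, by lemma 1(c).

Let $K$ be balanced. For the upper bound, let $1/h$ be the integer nearest to $[4\lambda\log\lambda/\{27R(K)\}]^{1/2}$. Apply theorem 3(ii) with $\lambda$ replaced by $\lambda'=(\lambda^{-1}-h^2/2)^{-1}$, so that the bias constraint holds by (4). Since $\lambda'\sim\lambda$ and $\log D\sim\frac12\log\lambda$, the right side of (5) follows.

For the lower bound, we may pass to subsequences and treat three ranges of $h$ separately.

If $h\le\lambda^{-1/2}/\log\lambda$, lemma 1(a) shows that IV is of larger order than $n^{-1}(\lambda\log\lambda)^{1/2}$.

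If $\lambda^{-1/2}/\log\lambda\le h\le\lambda^{-1/2}\log\lambda$, then $\log D\sim\frac12\log\lambda$. Theorem 3(i) gives

$$\frac{n\,\mathrm{IV}}{\sigma^2}\ge\{1-o(1)\}\left(\frac1{2h}+\frac4{27}\lambda h\log\lambda\right)\ge\{1-o(1)\}\left(\frac8{27}\lambda\log\lambda\right)^{1/2}.$$

Finally let $h\ge\lambda^{-1/2}\log\lambda$, and put $\delta=1/(\lambda h)$. Since $\beta(0)\le\delta$, Markov's inequality gives $\mu[0,2\delta]\ge cA(0)$. By (6), $G\le CK$, so lemma 2 gives $A(z)\le CH(0)\le CA(0)$ for $z\le\min(L,1/2)$. For each such $z$, the estimator therefore puts weight at least $c$ on the design points in $[0,2\delta]$. There are at most $2n/\lambda+1$ of these. Hence $\mathrm{IV}\ge c\lambda h/n$, which is again of larger order than $n^{-1}(\lambda\log\lambda)^{1/2}$. ∎
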